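# The Pickup and Delivery Polytope: Size of a Smallest Linear Description

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the exponential growth rate of the extension complexity of the single vehicle, uncapacitated pickup and delivery polytope. With $n$ customers, a smallest complete linear description has $(3+o(1))^n$ inequalities, even when auxiliary variables and equations are free. The dynamic program of Psaraftis therefore gives an optimal formulation up to a subexponential factor. Moreover, for fixed $\delta>0$ and large $n$, every cost-independent linear relaxation with at most $(3-\delta)^n$ inequalities has an exponentially large gap on some instance with costs 0 and 1, which need not be metric. No complexity assumption is used.

**Keywords**—Pickup and delivery problem, Extended formulation, Dynamic programming.

## 1. INTRODUCTION

In the Pickup and Delivery Problem (PDP) considered here, one vehicle of unlimited capacity serves $n$ customers. Each customer has an origin and a destination, and the origin must be visited first.

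Ruland and Rodin [1] studied the convex hull $\mathrm{PDP}(G_n)$ of the feasible routes. They gave four classes of valid inequalities, noted that their description was far from complete, and called for more. Dumitrescu, Ropke, Cordeau and Laporte [2] later found the dimension of the polytope and several classes of facets.

A complete description with auxiliary variables is implicit in the dynamic program of Psaraftis [3]. It records whether each customer is waiting, on board or delivered, and it yields $O(n^23^n)$ inequalities. It is natural to hope that better knowledge of the polytope would lead to something substantially smaller.

We prove that it cannot. Every linear description of $\mathrm{PDP}(G_n)$, with any auxiliary variables, has at least $3^{n-o(n)}$ inequalities. The same bound holds for cost-independent relaxations that only approximate the optimum within a factor $2^{o(n)}$ for all nonnegative costs.

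Lower bounds of this kind originate with Yannakakis [4]. For the Traveling Salesman Problem (TSP), Fiorini *et al.* [5] proved the bound $2^{\Omega(\sqrt n)}$, and Rothvoss [6] proved $2^{\Omega(n)}$. The routes on which every origin is immediately followed by its destination span a face of $\mathrm{PDP}(G_n)$ that projects onto the TSP polytope on $n+1$ cities. This gives $2^{\Omega(n)}$ for the PDP, which to our knowledge was the best bound available. That face cannot give a base above 2, because of the Held–Karp recursion [7]. Known lower bounds seldom identify the base. For the correlation polytope, for example, the bound of [8] is $1.5^n$, against an upper bound of $2^n$. Jerrum and Snir [9] obtained a tight bound for the TSP in the more restricted model of $(\min,+)$ circuits.

Our proof follows the lifting method of [10–12], in which a small formulation is converted into a nonnegative combination of simple functions. The inequalities count violated equations in an inconsistent system of Tseitin type, as in Göös, Jain and Watson [13]. The separating functional is of the kind introduced by Grigoriev [14] and Schoenebeck [15]. The new task is to lose no constant factor in the exponent. For this we use a decomposition theorem for random partitions, an entropy inequality that produces the number 3, and a face on which a few precedence conditions record how all the other stops are grouped.

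## 2. THE POLYTOPE AND ITS RELAXATIONS

We use the model of [1]. The graph $G_n=(V_n,E_n)$ has depots $+0$ and $-0$, and an origin $+i$ and a destination $-i$ for each customer $i\in[n]=\{1,\dots,n\}$. Its edges are $(+0,-0)$, all edges $(+0,+i)$ and $(-0,-i)$, and all pairs of customer stops.

A *feasible route* $R$ consists of the edge $(+0,-0)$ and a Hamiltonian path from $+0$ to $-0$ on which each $+i$ comes before $-i$. Its characteristic vector is $x_R$, and $\mathrm{PDP}(G_n)$ is the convex hull of these vectors.

A *relaxation of size $s$* is a set $Q\supset\mathrm{PDP}(G_n)$ that is an affine image of a polyhedron defined by $s$ inequalities and any number of equations. The coefficients are arbitrary real numbers, but $Q$ is fixed before the costs are given. The *extension complexity* $\mathrm{xc}(\mathrm{PDP}(G_n))$ is the least size of a relaxation equal to $\mathrm{PDP}(G_n)$.

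LEMMA 2.1. (See [4].) *For a relaxation $Q$ of size $s$, there are nonnegative functions $F_0,\dots,F_s$ on the feasible routes with the following property. If $c\cdot x\ge\theta$ on $Q$, then there are numbers $\psi_0,\dots,\psi_s\ge0$ such that*
$$c\cdot x_R-\theta=\sum_{l=0}^s\psi_lF_l(R)\qquad\text{for every feasible }R.$$

PROOF. Choose a preimage of each $x_R$. Let $F_l(R)$ be its slack in the $l$th inequality, and let $F_0=1$. The multipliers come from the affine form of Farkas' lemma. ∎

Logarithms and entropies are natural. For a function on a finite set, $\mathbb E$ denotes the uniform average, and $\|F\|=(\mathbb E|F|^2)^{1/2}$.

## 3. SIZE OF A COMPLETE DESCRIPTION

THEOREM 3.1. (From the recursion of [3].) $\mathrm{xc}(\mathrm{PDP}(G_n))=O(n^23^n)$.

PROOF. Form an acyclic network whose nodes specify the status of every customer and the last stop visited. An arc represents a permissible next stop. There are $O(n^23^n)$ arcs, and the paths from the initial to the final node correspond to the feasible routes. The polytope of unit flows is the convex hull of these paths and needs one inequality per arc. Set $x(+0,-0)=1$, and let every other $x(e)$ be the total flow on the arcs that use $e$. The image is $\mathrm{PDP}(G_n)$. ∎

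The main result is a matching lower bound.

THEOREM 3.2. *Fix $0<\delta<1$, and let $n$ be sufficiently large. For every relaxation $Q$ of $\mathrm{PDP}(G_n)$ of size $s$, there is a cost vector $c\in\{0,1\}^{E_n}$ such that*

- *$c\cdot x_R\ge1$ for every feasible route $R$, and*
- *some $x\in Q$ satisfies $c\cdot x<\sqrt{(s+1)/(3-\delta)^n}$.*

COROLLARY 3.3. $\mathrm{xc}(\mathrm{PDP}(G_n))=(3+o(1))^n$.

PROOF. If $Q=\mathrm{PDP}(G_n)$, Theorem 3.2 gives $s+1>(3-\delta)^n$. Combine this with Theorem 3.1. ∎

Sections 4–7 prove Theorem 3.2. We construct a family of routes and a family of valid inequalities, and show that their slacks have no short factorization of the kind in Lemma 2.1.

Throughout, $0<\varepsilon<1/10$ is fixed. The constants $\eta,k,\ell,D$ and a prime $p$ will depend only on $\varepsilon$. A further constant $m$ is then taken sufficiently large. Only after that does $n$ tend to infinity.

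## 4. A FAMILY OF ROUTES

Most customers will be divided into *districts* of constant size. The stops of a district are distributed among $k$ time *slots*. We arrange that every balanced grouping of the slots carries almost $\ln3$ units of information per customer.

### 4.1. An Entropy Inequality

For $u,v\in[0,1]$, define the continuous function
$$g(u,v)=-u(1-v)\ln u-v(1-u)\ln v-(u+v+uv)\ln(u+v+uv).$$

LEMMA 4.1. *If $u+v\le1$, then $g(u,v)\ge0$.*

PROOF. By continuity, assume $u,v>0$. We have $-\ln u\ge-\ln(1-v)\ge v+v^2/2$, and symmetrically for $-\ln v$. The first two terms of $g$ therefore add up to at least
$$uv\left(2-\frac{u+v}2-\frac{(u+v)^2}2+uv\right)\ge uv(1+uv).$$
Put $w=u+v+uv\le1+uv$. If $w\le1$, then $w\ln w\le0$. Otherwise, $w\ln w\le w(w-1)\le uv(1+uv)$. ∎

By uniform continuity, there is $0<\eta<1/2$ such that $g\ge-\varepsilon$ whenever $u+v\le1+2\eta$. Fix an even integer $k>3/(\varepsilon\eta^2)$. A set $B\subset[k]$ is *large* if $|B|>(1/2+\eta)k$. A partition of $[k]$ is *balanced* if none of its classes is large.

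Let $\mu$ be the following distribution on pairs of slots $(j,j')$.

- With probability $2/3$, $j=j'$ is uniform in $[k]$.
- With probability $1/3$, $j$ is uniform in the first half of $[k]$, and $j'$ is independent and uniform in the second half.

In both cases, $j\le j'$.

LEMMA 4.2. *Let $\rho$ be a balanced partition, and let $(j,j')$ have distribution $\mu$. The ordered pair of classes of $\rho$ containing $j$ and $j'$ has entropy at least $\ln3-\varepsilon$.*

PROOF. For a class $B$, let $u_B$ and $v_B$ be the fractions of the first and second halves of $[k]$ that lie in $B$. The pair $(B,B)$ has probability $(u_B+v_B+u_Bv_B)/3$. A pair $(B,B')$ with $B\ne B'$ has probability $u_Bv_{B'}/3$. Since $\sum u_B=\sum v_B=1$, the entropy equals
$$\ln3+\frac13\sum_Bg(u_B,v_B).$$
Every class has $u_B+v_B\le1+2\eta$, and at most one has $u_B+v_B>1$. Apply Lemma 4.1 and the choice of $\eta$. ∎

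### 4.2. Districts

Fix an integer $\ell\ge1/\varepsilon$, and a multiple $D$ of $3k^2$ with $k^2\ln(D+1)\le\varepsilon D$. Let $Y=[D]^{\ell-1}$ be the set of *addresses*.

The *butterfly* has vertex set $[\ell]\times Y$. Its vertices $(l,y)$ and $(l+1,y')$ are adjacent when $y$ and $y'$ agree outside coordinate $l$. A *crossing path* visits one vertex in each of the layers $1,\dots,\ell$, in that order. Each step can change only its own coordinate, so there is exactly one crossing path with a given first vertex and a given final address.

The edges between consecutive layers form disjoint copies of $K_{D,D}$, called *switches*. To *set* a switch is to choose a perfect matching in it. Setting all switches partitions the butterfly into crossing paths.

All probabilities of $\mu$ are multiples of $1/D$. We can thus assign a pair of slots to every element of $[D]$ so that a uniform element has a pair with distribution $\mu$. Once the switches are set, every vertex on the path that starts at $(1,y)$ receives the pair assigned to $y_1$.

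A *district* consists of $T$ butterflies, with one customer for each vertex. It has $m=\ell T|Y|$ customers, and $X$ denotes its set of $2m$ stops. The origins form $T$ copies of the butterfly in $G_n$, and the destinations form another $T$ copies.

A *configuration* $\xi$ is a setting of all switches of the $T$ butterflies. It is applied to both the origin and the destination copies. If customer $i$ receives the pair $(j,j')$, we write
$$\xi(+i)=j,\qquad\xi(-i)=j'.$$
The slot of a first-layer stop does not depend on $\xi$. The two marginals of $\mu$ add up to $2/k$ at every slot, so every slot has $2m/(\ell k)$ first-layer stops.

For a partition $\rho$ of $[k]$, let $\xi^\rho$ be the map that sends $v\in X$ to the class containing $\xi(v)$. Put
$$\Delta=3^{-m}e^{4\varepsilon m}.$$

LEMMA 4.3. *For all sufficiently large $T$, there is a nonempty set $\Omega$ of configurations with the following property. If $\xi$ is uniform in $\Omega$ and $\rho$ is balanced, then every value of $\xi^\rho$ has probability at most $\Delta$.*

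PROOF. First set the switches of one butterfly independently and uniformly. Fix a balanced $\rho$, and color each vertex by the pair of classes containing its two slots. There are at most $k^2$ colors. Let $\mu_\rho$ be the distribution of the color of a pair drawn from $\mu$, and let $H$ be its entropy.

Given the colors in layers $1,\dots,l$, the sequences of colors leaving the next switches are independent. Each is a uniform rearrangement of the sequence entering its switch. We claim that each switch contributes conditional entropy at least
$$DH-k^2\ln(D+1).\tag{1}$$

For $l=1$, the entering frequencies are exactly $\mu_\rho$, and (1) is the standard lower bound on the logarithm of a multinomial coefficient.

For $l\ge2$, the $D$ entering vertices have different values of coordinate $l$. Their colors therefore depend on disjoint sets of earlier switches. The path through each of them starts at an address with uniform first coordinate. Thus the entering colors are independent with distribution $\mu_\rho$. The contribution of the switch is the entropy of this sequence given its color frequencies. There are at most $(D+1)^{k^2}$ frequency vectors, which proves (1).

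By the chain rule and Lemma 4.2, the coloring has entropy per vertex at least
$$(1-1/\ell)(\ln3-2\varepsilon)>\ln3-3.2\varepsilon.$$

Now take $T$ independent butterflies. Let $\Omega$ consist of the configurations $\xi$ such that, for every balanced $\rho$, the value $\xi^\rho$ has probability at most $3^{-m}e^{3.5\varepsilon m}$. The logarithm of this probability is a sum of $T$ independent, identically distributed terms. By the weak law of large numbers, $\Omega$ has probability at least $1/2$ for large $T$. Conditioning on $\Omega$ at most doubles any probability, and $2\le e^{\varepsilon m/2}$ for large $T$. ∎

### 4.3. Stages

Put
$$U=2m/\ell,\qquad N=\left\lfloor\frac n{m+3U}\right\rfloor,\qquad M=NU.$$
There will be $N$ districts, and the route will be divided into $N$ consecutive *stages*.

Marcus, Spielman and Srivastava [16] proved that, for every $k\ge3$ and every $N$, there is a $k$-regular bipartite multigraph with $N$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{k-1}$. Take such a graph between districts and stages. It is connected, because $2\sqrt{k-1}<k$. List the neighbors of district $i$, with multiplicity, as
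$$t(i,1)\le t(i,2)\le\dots\le t(i,k).$$
Slot $j$ of district $i$ will be served in stage $t(i,j)$.

Each stage receives $k$ slots, and hence $U$ first-layer stops. List all first-layer stops as $v_1,\dots,v_M$ in order of stage, with origins before destinations within a stage.

LEMMA 4.4. *Suppose that a large set $B_i$ is given for each of at least $\varepsilon N$ districts $i$. For each such $i$, join all the stages $t(i,j)$, $j\in B_i$, to one another. The resulting graph on the stages has a component with more than $N/2$ vertices.*

PROOF. Suppose not. By repeatedly merging the two smallest groups, collect the components into at most three groups, each of size at most $N/2$.

For a group $W$, let $\deg_W(i)$ be the number of slots of district $i$ served in $W$. The singular value bound gives
$$\sum_i\left(\deg_W(i)-\frac{k|W|}N\right)^2\le4k|W|\left(1-\frac{|W|}N\right)\le kN.$$
Hence at most $N/(\eta^2k)$ districts have $\deg_W(i)>(1/2+\eta)k$. Every given district has this property for one of the groups. But $3N/(\eta^2k)<\varepsilon N$. ∎

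## 5. A FAMILY OF VALID INEQUALITIES

A cost vector sees only single edges. This section constructs faces on which one edge determines all the district stops served in a stage.

### 5.1. Stations and Tokens

At least $3M$ customers lie outside the districts. From them choose customers $\alpha_1,\dots,\alpha_M$, customers $\beta_1,\dots,\beta_{M-1}$, and $M$ further customers called *tokens*. *Station $r$* is the path
$$\langle+\alpha_r,\,-\beta_{r-1},\,+\beta_r,\,-\alpha_r\rangle,$$
with $-\beta_0$ and $+\beta_M$ omitted. All remaining customers are inserted into station 1 after $+\alpha_1$, each origin followed by its destination.

A *word* is a sequence $\lambda\in Y^U$ of addresses. A *tally* $\tau$ assigns nonnegative integers with sum $N$ to the words. There are at most $(N+1)^{|Y|^U}$ tallies, a polynomial in $n$. For each tally, fix a marking of the tokens in which exactly $\tau(\lambda)$ tokens have mark $(\lambda,u)$, for every word $\lambda$ and every $u\in[U]$.

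Let $H_\tau\subset G_n$ have the following edges:

(i) the edge $(+0,-0)$, the edges of the stations, and the edges of all origin and destination butterflies;

(ii) the edges $(-\alpha_r,v_r)$;

(iii) the edges from each last-layer stop with address $y$ to the destinations of the tokens with marks $(\lambda,u)$ such that $\lambda_u=y$;

(iv) for $u<U$, the edges from the destination of each token marked $(\lambda,u)$ to the origins of the tokens marked $(\lambda,u+1)$;

(v) the edges from the destination of each token marked $(\cdot,U)$ to $-0$ and to the origins of all tokens marked $(\cdot,1)$;

(vi) the edges from $+0$ to the origins of the tokens marked $(\cdot,1)$, and from every token origin to every $+\alpha_r$.

LEMMA 5.1. *Every feasible route in $H_\tau$ consists of $+0$, the blocks*
$$\langle+\gamma_r,\ \text{station }r,\ P_r,\ -\gamma_r\rangle,\qquad r=1,\dots,M,\tag{2}$$
*and $-0$, in this order. Here $\gamma_r$ is a token, and $P_r$ is a crossing path starting at $v_r$. The $U$ tokens of stage $t$ have marks $(\lambda^t,1),\dots,(\lambda^t,U)$, where $\lambda^t$ lists the final addresses of the $U$ paths of that stage.*

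PROOF. The interior vertices of a station have degree two in $H_\tau$, so each station is traversed without interruption. Customer $\alpha_r$ fixes its direction. Customer $\beta_r$ forces station $r$ to precede station $r+1$.

Deleting the depots and stations leaves $M+1$ subpaths. Regard the token destinations as layer $\ell+1$ and the token origins as layer $\ell+2$. Every layer, taken over all districts, then has exactly $M$ vertices. Edges within the subpaths join consecutive layers.

The subpath after station $r$ begins at $v_r$. It ends in layer $\ell+2$ if $r<M$, and in layer $\ell+1$ if $r=M$. Each of these $M$ subpaths therefore meets all of the layers $1,\dots,\ell+1$. Likewise, each of the $M$ subpaths that precede a station meets layer $\ell+2$. These visits account for all vertices, so there are no others. It follows that the first subpath is a single token origin, and that every other subpath climbs through the layers in order.

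In particular, token origins and token destinations alternate along the route. At most one token is ever on board, so each token delivered is the one most recently picked up. This proves (2). Rules (iv)–(vi) force the marks in each stage to be $(\lambda,1),\dots,(\lambda,U)$ for a single word $\lambda$. Rule (iii) identifies this word. ∎

### 5.2. Congruence Inequalities

Let $p$ be a prime, to be fixed in Section 6.1, and put
$$Z=\Big\{z\in\mathbb F_p^k\ \Big|\ \sum_jz_j=0\Big\}.$$
A *key* for a district is a pair $\kappa=(a,b)\in\mathbb F_p^X\times\mathbb F_p^k$ with $\sum_va_v+\sum_jb_j=0$. Define $\zeta(\kappa,\xi)\in Z$ by
$$\zeta(\kappa,\xi)_j=b_j+\sum_{v:\ \xi(v)=j}a_v.$$
If $\kappa$ is uniform, then $a$ is uniform in $\mathbb F_p^X$, and $\zeta(\kappa,\xi)$ is uniform in $Z$ for each fixed $\xi$.

Bold letters denote $N$-tuples with one entry per district, and $\zeta$ acts on them entrywise. Let $d_1=1$ and $d_t=0$ for $t>1$. For $\mathbf z\in Z^N$, let $\mathrm{viol}(\mathbf z)$ be the number of stages $t$ that violate the equation
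$$S_t(\mathbf z):=\sum_{(i,j):\ t(i,j)=t}z^i_j=d_t.\tag{3}$$
This system is inconsistent, since its left sides add up to 0 and its right sides to 1.

Fix keys $\boldsymbol\kappa$. A stage $t$ and a word $\lambda$ determine $U$ crossing paths, running from the first-layer stops of the stage to the addresses $\lambda_1,\dots,\lambda_U$. Add the values $a^i_v$ along all these paths, and add the values $b^i_j$ with $t(i,j)=t$. Call $\lambda$ *wrong for $t$* if the result differs from $d_t$.

The cost vector $c_{\boldsymbol\kappa,\tau}$ has value 1 on

- every edge outside $H_\tau$, and
- every edge from the origin of a token marked $(\lambda,1)$ to $+\alpha_{(t-1)U+1}$, where $\lambda$ is wrong for $t$.

It has value 0 elsewhere.

THEOREM 5.2. *Each inequality $c_{\boldsymbol\kappa,\tau}\cdot x\ge1$ is valid for $\mathrm{PDP}(G_n)$. For every $\boldsymbol\xi\in\Omega^N$, there are a tally $\tau(\boldsymbol\xi)$ and a feasible route $R(\boldsymbol\xi)$ such that*
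$$c_{\boldsymbol\kappa,\tau(\boldsymbol\xi)}\cdot x_{R(\boldsymbol\xi)}=\mathrm{viol}\big(\zeta(\boldsymbol\kappa,\boldsymbol\xi)\big)\qquad\text{for all }\boldsymbol\kappa.\tag{4}$$

PROOF. A feasible route of cost 0 lies in $H_\tau$, so it has the form (2), and no $\lambda^t$ is wrong for its stage. Add the resulting $N$ equations. The paths $P_r$ partition the district stops, so the left side is the sum of all entries of all keys, which is 0. The right side is 1. This contradiction proves validity.

Given $\boldsymbol\xi$, let $P_r$ be its crossing path starting at $v_r$. These paths define the words $\lambda^t$, and $\tau(\boldsymbol\xi)$ counts the occurrences of each word. There are then exactly enough tokens of every mark to form a route $R(\boldsymbol\xi)$ of the form (2).

The precedence conditions outside the districts hold by construction. For a district customer, the slot of the origin is at most the slot of the destination, and the same holds for their stages. Within a stage, paths of origins come first. Hence the route is feasible. Its cost is the number of stages with a wrong word, which is (4). ∎

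## 6. DECOMPOSITION OF SLACK FUNCTIONS

This section shows that a nonnegative function of the configurations, viewed through random keys, is a nonnegative combination of simple functions of $\mathbf z$. The terms that involve a large part of most districts have very small coefficients.

### 6.1. A Fourier Estimate

Write $\omega=\exp(2\pi\sqrt{-1}/p)$. For a function $f$ on a subset of $\mathbb F_p^d$, put $\hat f(a)=\sum_yf(y)\omega^{a\cdot y}$. The next lemma is a coarse relative of the additive energy bounds for discrete cubes in [17], and is likewise proved by induction on the dimension.

LEMMA 6.1. *For every $K\ge1$, there are a number $q$ and a prime $p$, depending only on $k$ and $K$, with the following property. If $V\subset\mathbb F_p$ has at most $k$ elements and $\nu$ is a probability distribution on $V^d$, then*
$$\mathbb E_a|\hat\nu(a)|^q\le2^d(\max\nu)^K.$$

PROOF. For $q\ge2K$, define $r$ by $1-1/r=K/q$, so that $1<r\le2\le q$. Write $|f|_r=(\sum_y|f(y)|^r)^{1/r}$. We first choose $q$ and $p$ so that
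$$\mathbb E_a|\hat f(a)|^q\le2|f|_r^q\qquad\text{for all }f\colon V\to\mathbb C.\tag{5}$$

Normalize $\sum|f(y)|=1$, and let $H$ be the entropy of $|f|$. Jensen's inequality gives $|f|_r^q\ge e^{-KH}\ge k^{-K}$. If $KH\le\ln2$, then (5) follows from $|\hat f|\le1$.

Otherwise, two values of $|f|$ are at least some $w>0$ that depends only on $k$ and $K$. As $a$ varies, the angle between the corresponding two terms of $\hat f(a)$ takes $p$ equally spaced values. When this angle is at least $\vartheta$ in absolute value, $|\hat f(a)|\le1-2w+2w\cos(\vartheta/2)$. Thus, for $0<\vartheta<\pi$,
$$\mathbb E_a|\hat f(a)|^q\le\frac\vartheta\pi+\frac1p+\big(1-2w+2w\cos(\vartheta/2)\big)^q.$$
Choose $\vartheta$ small, and then $p$ and $q$ large, to make the right side at most $k^{-K}$. This proves (5).

Next, $\mathbb E|\hat f|^q\le2^d|f|_r^q$ for all $f$ on $V^d$. Indeed, put $f_y=f(y,\cdot)$. Applying (5) in the first coordinate, then Minkowski's inequality, and then induction gives
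$$\mathbb E|\hat f|^q\le2\,\mathbb E\Big(\sum_y|\hat f_y|^r\Big)^{q/r}\le2\Big(\sum_y\big(\mathbb E|\hat f_y|^q\big)^{r/q}\Big)^{q/r}\le2^d|f|_r^q.$$
Finally, $|\nu|_r^q\le(\max\nu)^{q(r-1)/r}=(\max\nu)^K$. ∎

Fix $q$ and $p$ by applying the lemma with $K=6k/\varepsilon$. They do not depend on $m$.

### 6.2. One District

For $F\colon\Omega\to\mathbb R_{\ge0}$, define
$$\mathcal TF(\kappa,z)=|Z|\ \mathbb E_\xi\big[F(\xi)\,\mathbf 1\{\zeta(\kappa,\xi)=z\}\big].$$

A *pattern* is an indicator function on $Z$ of one of two kinds.

- A *loose* pattern prescribes the coordinates outside some large set $B$, called its *free set*.
- A *tight* pattern prescribes all coordinates.

No pattern is identically zero. The number $\Gamma$ of patterns is at least $|Z|$ and does not depend on $m$.

THEOREM 6.2. *Let $m$ be sufficiently large. Every $F\colon\Omega\to\mathbb R_{\ge0}$ has a decomposition*
$$\mathcal TF(\kappa,z)=\sum_CF_C(\kappa)\,C(z),\qquad F_C\ge0,$$
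*over the patterns $C$, in which*

- *$\|F_C\|\le\Gamma\|F\|$ if $C$ is loose, and*
- *$\|F_C\|\le e^{\varepsilon m}\Delta^{1/2}\|F\|$ if $C$ is tight.*

PROOF. Let $\mathcal K$ be the cone generated by the loose patterns. It contains every nonnegative function on $Z$ that depends only on the coordinates outside one large set. We split $F$ into parts, approximate the image of each part by a member of $\mathcal K$, and then make the error nonnegative.

*Splitting.* Put $\sigma=e^{-\varepsilon m/(2k)}$. Suppose that $F\ne0$, and give $\Omega$ the distribution proportional to $F$. Start with the partition $\rho=\{[k]\}$. Whenever a strictly finer partition $\rho'$ has a value of $\xi^{\rho'}$ with probability above $\sigma$, condition on that value and replace $\rho$ by $\rho'$.

After fewer than $k$ steps, this produces a set $A$ carrying at least a fraction $\sigma^k$ of the mass of $F$, and a partition $\rho$, such that

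(a) $\xi^\rho$ is constant on $A$;

(b) for every strictly finer $\rho'$, each value of $\xi^{\rho'}$ carries at most a fraction $\sigma$ of the mass of $F$ on $A$.

Remove $F_A=F\mathbf 1_A$ from $F$ and repeat. After at most $\lceil m\sigma^{-k}\rceil=\lceil me^{\varepsilon m/2}\rceil$ rounds, the remainder $F'$ satisfies
$$\mathbb EF'\le e^{-m}\,\mathbb EF\le\Delta^{1/2}\|F\|.\tag{6}$$

*Fourier coefficients of one part.* Fix a part $(A,\rho)$, and put $w=\mathbb EF_A\le\|F\|$. Fourier inversion gives
$$\mathcal TF_A(\kappa,z)=\frac1p\sum_{h\in\mathbb F_p^k}\varphi_h(\kappa)\,\omega^{h\cdot z},\qquad\varphi_h(\kappa)=\mathbb E_\xi\big[F_A(\xi)\,\omega^{-h\cdot\zeta(\kappa,\xi)}\big].\tag{7}$$
Let $h\circ\xi\in\mathbb F_p^X$ have entries $h_{\xi(v)}$. Then $h\cdot\zeta(\kappa,\xi)=h\cdot b+a\cdot(h\circ\xi)$. Let $\rho_h$ be the common refinement of $\rho$ and the partition of $[k]$ into level sets of $h$. By (a), the vector $h\circ\xi$ determines $\xi^{\rho_h}$ on $A$.

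If $\rho_h$ is balanced, then Parseval's identity, the Cauchy–Schwarz inequality and Lemma 4.3 give
$$\|\varphi_h\|^2=\sum_y\Big(\mathbb E_\xi\big[F_A(\xi)\mathbf 1\{h\circ\xi=y\}\big]\Big)^2\le\Delta\|F\|^2.\tag{8}$$

If $\rho_h\ne\rho$, apply Lemma 6.1 to the distribution of $h\circ\xi$ under the weights $F_A$. By (b),
$$\mathbb E_\kappa|\varphi_h/w|^q\le2^{2m}\sigma^K=4^me^{-3m}\le5^{-m}.$$
Call $\kappa$ *exceptional* for this part if $|\varphi_h(\kappa)|>p^{-k}w$ for some $h$ with $\rho_h\ne\rho$. By Markov's inequality, for large $m$,
$$\Pr(\kappa\text{ is exceptional})\le p^{k+kq}\,5^{-m}\le\Delta.\tag{9}$$

*Approximating one part.* For exceptional $\kappa$, set $\Pi_A(\kappa,\cdot)=0$. Otherwise, let $\Pi_A(\kappa,\cdot)$ consist of those terms of (7) for which $\rho_h$ is not balanced. We claim that $\Pi_A(\kappa,\cdot)\in\mathcal K$.

If $\rho$ is balanced, so is every $\rho_h$, and $\Pi_A=0$. Assume then that $\rho$ is not balanced and that $\kappa$ is not exceptional. Let $J$ be the group of vectors in $\mathbb F_p^k$ that are constant on the classes of $\rho$. Choose $\xi_0\in A$, put $z_0=\zeta(\kappa,\xi_0)$, and define
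$$\Phi(z)=\sum_{h'\in J}\omega^{h'\cdot(z-z_0)}\in\{0,|J|\}.$$
For $h'\in J$, we have $\rho_{h+h'}=\rho_h$, and (a) gives $\varphi_{h+h'}=\varphi_h\,\omega^{-h'\cdot z_0}$.

Let $I$ contain one representative $h$ of each nonzero coset of $J$ for which $\rho_h$ is not balanced. The function $\Pi_A$ is real, since $\rho_{-h}=\rho_h$. Therefore
$$p\,\Pi_A(\kappa,z)=w\big(1-|I|p^{-k}\big)\Phi(z)+\sum_{h\in I}\Phi(z)\Big(p^{-k}w+\mathrm{Re}\big(\varphi_h\,\omega^{h\cdot z}\big)\Big).$$
Every term is nonnegative, because $\rho_h\ne\rho$ for $h\in I$.

If a vector $h$ is constant on a set $B$, then $h\cdot z$ depends only on the coordinates of $z\in Z$ outside $B$. Hence the first term depends only on the coordinates outside the large class of $\rho$. The term for $h$ depends only on those outside the large class of $\rho_h$. This proves the claim.

Since $0\le\mathcal TF_A\le p^kw$, inequalities (8) and (9) yield
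$$\Big\|\max_z|\mathcal TF_A-\Pi_A|\Big\|\le2p^k\Delta^{1/2}\|F\|.$$

*Making the error nonnegative.* Add the approximations of all parts, and write the sum as $\Pi(\kappa,z)=\sum_{C\text{ loose}}\Pi_C(\kappa)C(z)$ with $\Pi_C\ge0$. Put $\mathrm{err}(\kappa)=\max_z|\mathcal TF-\Pi|$. Including the remainder (6),
$$\|\mathrm{err}\|\le\big(2\lceil me^{\varepsilon m/2}\rceil+1\big)p^k\Delta^{1/2}\|F\|.\tag{10}$$

For loose $C$, define $F_C=\max(\Pi_C-\mathrm{err},0)$, and let $\Pi'=\sum_{C\text{ loose}}F_CC$. Wherever $\Pi'>0$, some contributing coefficient has been reduced by the full amount $\mathrm{err}$, so $\Pi'\le\Pi-\mathrm{err}\le\mathcal TF$. Elsewhere, $\Pi'=0\le\mathcal TF$. Thus
$$0\le\mathcal TF-\Pi'\le(\Gamma+1)\,\mathrm{err}.$$

Take the values of $\mathcal TF-\Pi'$ as the coefficients of the tight patterns. By (10), they satisfy the stated bound when $m$ is large. For a loose pattern, $F_C(\kappa)\le\max_z\mathcal TF(\kappa,z)\le|Z|\,\mathbb EF\le\Gamma\|F\|$. ∎

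### 6.3. All Districts

For $F\colon\Omega^N\to\mathbb R_{\ge0}$, applying $\mathcal T$ in every coordinate gives
$$\mathcal T_NF(\boldsymbol\kappa,\mathbf z)=|Z|^N\,\mathbb E_{\boldsymbol\xi}\big[F(\boldsymbol\xi)\mathbf 1\{\zeta(\boldsymbol\kappa,\boldsymbol\xi)=\mathbf z\}\big].$$
A *product pattern* is a function $\mathbf C(\mathbf z)=\prod_iC_i(z^i)$, where each $C_i$ is a pattern. Let $|\mathbf C|$ be its number of tight factors.

THEOREM 6.3. *For $m$ as in Theorem 6.2, every $F\colon\Omega^N\to\mathbb R_{\ge0}$ has a decomposition $\mathcal T_NF=\sum_{\mathbf C}F_{\mathbf C}(\boldsymbol\kappa)\mathbf C(\mathbf z)$ with $F_{\mathbf C}\ge0$ and*
$$\|F_{\mathbf C}\|\le\Gamma^N\big(e^{\varepsilon m}\Delta^{1/2}\big)^{|\mathbf C|}\|F\|.$$

PROOF. Treat the districts one at a time. After $i-1$ steps, the coefficient of $C_1\cdots C_{i-1}$ is a nonnegative function of $\kappa^1,\dots,\kappa^{i-1},\xi^i,\dots,\xi^N$. Fix all its arguments except $\xi^i$, and apply Theorem 6.2. Since $\mathcal T$ is linear, this gives the next decomposition. Square the bound of Theorem 6.2 and average it over the fixed arguments. The norm is multiplied by at most $\Gamma$ if $C_i$ is loose, and by at most $e^{\varepsilon m}\Delta^{1/2}$ if $C_i$ is tight. ∎

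REMARK 6.4. Carrying a second moment through the coordinates one at a time was suggested by our recollection of recent work on semidefinite lifts of the matching polytope. We have not been able to consult that work, and we claim no priority for this device.

## 7. PROOF OF THE LOWER BOUND

LEMMA 7.1. *For $N\ge3$, there is a real linear functional $\mathcal L$ on the functions on $Z^N$ such that*

(i) *$\mathcal L(1)=1$ and $\mathcal L(\mathrm{viol})=0$;*

(ii) *$\mathcal L(\mathbf C)\ge0$ if $|\mathbf C|\le(1-\varepsilon)N$;*

(iii) *$|\mathcal L(\mathbf C)|\le p^N$ for every product pattern.*

PROOF. For $y\in\mathbb F_p^N$, put
$$\chi_y(\mathbf z)=\omega^{\sum_ty_t(S_t(\mathbf z)-d_t)}.$$
Call $y$ *sparse* if more than $N/2$ of its entries vanish. Define
$$\mathcal L(f)=\sum_{y\text{ sparse}}\mathbb E_{\mathbf z}[f\chi_y].$$
This is real for real $f$, since the sparse vectors are closed under negation. Property (iii) is immediate.

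The mean of $\chi_y$ vanishes unless $y$ is constant on the neighbors of each district. By connectivity, $y$ must then be constant. Two sparse vectors have a common zero entry, so their sum is constant only if it is zero. It follows that $\mathcal L(\chi_y)=1$ for every sparse $y$. The indicator of equation (3) for stage $t$ is the average of the $p$ functions $\chi_y$ with $y$ supported on $\{t\}$. This proves (i).

For (ii), apply Lemma 4.4 to the free sets $B_i$ of the loose factors. Let $W$ be the component with more than $N/2$ stages. For $j,j'\in B_i$, adding 1 to $z^i_j$ and subtracting 1 from $z^i_{j'}$ preserves $\mathbf C$. It multiplies $\chi_y$ by $\omega^{y_{t(i,j)}-y_{t(i,j')}}$. Hence $\mathbb E[\mathbf C\chi_y]=0$ unless $y$ is constant on $W$.

A vector that is constant on $W$ is sparse exactly when it vanishes on $W$. Consequently,
$$\mathcal L(\mathbf C)=\sum_{y:\ y|_W=0}\mathbb E[\mathbf C\chi_y]=p^{N-|W|}\,\mathbb E\big[\mathbf C\cdot\mathbf 1\{S_t=d_t\text{ for all }t\notin W\}\big]\ge0.\qquad∎$$

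PROOF OF THEOREM 3.2. Choose $\varepsilon$ so small that
$$\big(3e^{-10\varepsilon}\big)^{1/(1+6\varepsilon)}>3-\delta.\tag{11}$$
Fix $m$ large enough for Lemma 4.3 and Theorem 6.2, and so that $p\Gamma^2\le e^{\varepsilon m}$.

Put $\theta=\sqrt{(s+1)/(3-\delta)^n}$. Suppose that $c_{\boldsymbol\kappa,\tau}\cdot x\ge\theta$ on $Q$ for all $\boldsymbol\kappa$ and $\tau$. By Theorem 5.2, it suffices to derive a contradiction for large $n$.

Apply Lemma 2.1 to each of these inequalities. By (4),
$$\mathrm{viol}\big(\zeta(\boldsymbol\kappa,\boldsymbol\xi)\big)-\theta=\sum_\tau\sum_{l=0}^s\psi_l(\boldsymbol\kappa,\tau)\cdot F_l\big(R(\boldsymbol\xi)\big)\mathbf 1\{\tau(\boldsymbol\xi)=\tau\}.$$
Renumber the terms on the right as $\sum_{l=1}^L\Psi^l(\boldsymbol\kappa)F^l(\boldsymbol\xi)$. All factors are nonnegative, and $L\le(s+1)n^{O(1)}$. The sum is at most $N$, so $\sum_l\|\Psi^l\|^2\|F^l\|^2\le N^2$. Hence
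$$\sum_l\|\Psi^l\|\,\|F^l\|\le N\sqrt L.\tag{12}$$

Multiply the identity by $|Z|^N\mathbf 1\{\zeta(\boldsymbol\kappa,\boldsymbol\xi)=\mathbf z\}$, and average over $\boldsymbol\kappa$ and $\boldsymbol\xi$. Since $\zeta(\boldsymbol\kappa,\boldsymbol\xi)$ is uniform in $Z^N$, Theorem 6.3 gives
$$\mathrm{viol}(\mathbf z)-\theta=\sum_{\mathbf C}w_{\mathbf C}\,\mathbf C(\mathbf z),\qquad w_{\mathbf C}=\sum_l\mathbb E_{\boldsymbol\kappa}\big[\Psi^lF^l_{\mathbf C}\big]\ge0.\tag{13}$$

We have $e^{\varepsilon m}\Delta^{1/2}=3^{-m/2}e^{3\varepsilon m}<1$. If $|\mathbf C|>(1-\varepsilon)N$, then the Cauchy–Schwarz inequality, Theorem 6.3 and (12) give
$$w_{\mathbf C}\le N\sqrt L\ \Gamma^N\big(3^{-m/2}e^{3\varepsilon m}\big)^{(1-\varepsilon)N}\le N\sqrt L\ \Gamma^N\big(3^{-1/2}e^{4\varepsilon}\big)^{mN}.$$

Now apply $\mathcal L$ to (13). The left side becomes $-\theta$. On the right, only the product patterns just estimated can contribute negatively. There are at most $\Gamma^N$ of them, so
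$$\theta\le N\sqrt L\,(p\Gamma^2)^N\big(3^{-1/2}e^{4\varepsilon}\big)^{mN}\le N\sqrt L\,\big(3e^{-10\varepsilon}\big)^{-mN/2}.$$

Finally, $3U=6m/\ell\le6\varepsilon m$, and therefore $mN\ge n/(1+6\varepsilon)-m$. Squaring and cancelling $s+1$ yields
$$(3-\delta)^{-n}\le n^{O(1)}\big(3e^{-10\varepsilon}\big)^{-n/(1+6\varepsilon)},$$
where the implied constant depends only on $\delta$. For large $n$, this contradicts (11). ∎

## 8. CONSEQUENCES FOR ALGORITHMS

Models with directed arc, position or precedence variables project onto the edge variables, so Theorem 3.2 applies to all of them. Exactness on metric instances is already as expensive as exactness in general.

COROLLARY 8.1. *Suppose that the value of a relaxation is within $1/2$ of the optimum for every cost vector in $\{1,2\}^{E_n}$. Then its size is at least $3^{n-o(n)}$.*

PROOF. Add the valid equation $x(E_n)=2n+2$, which does not change the size. Apply Theorem 3.2, and add 1 to every cost. Each route now costs at least $2n+3$. If $s+1\le(3-\delta)^n/4$, the relaxation contains a point of cost less than $2n+5/2$. ∎

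A *pure dynamic program* is a circuit whose inputs are the edge costs and the constant 0, and whose gates compute the sum or the minimum of two earlier values. It need not build routes in chronological order.

COROLLARY 8.2. *A pure dynamic program that computes the optimal route length for all nonnegative costs has at least $3^{n-o(n)}$ gates.*

PROOF. We use the standard flow formulation of a dynamic program; compare [18]. Send one unit of flow into the output gate. A sum gate passes its whole inflow to each of its arguments. A minimum gate divides its inflow between its arguments in two nonnegative amounts. Let $Q$ consist of the vectors $x$ such that, for some such flow, each $x(e)$ is at least the flow reaching the input for $e$.

For $c\ge0$, it is optimal to send the inflow of every minimum gate to its cheaper argument. Thus $\min_Qc\cdot x$ is the value of the circuit, and so $Q=\mathrm{PDP}(G_n)+\mathbb R_{\ge0}^{E_n}$. This relaxation has at most two inequalities per gate and one per edge. Apply Theorem 3.2. ∎

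These results concern formulations and circuits that are fixed before the costs are known. They do not bound the number of cuts that a branch-and-cut algorithm generates for one instance. They also say nothing about unrestricted algorithms, such as the subexponential TSP algorithm announced in [19].

Two questions remain open here. The proof does not show that a constant relative gap on metric instances persists up to size $(3-\delta)^n$. It also does not determine the base for the TSP polytope, because the tokens of Section 5 depend on precedence conditions.
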